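# Estimating the metric online can make the process of Oja inconsistent: a counterexample and a sharp threshold for stationary streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming normed PCA and generalized canonical correlation analysis, the process of Oja is run with a metric estimated online. We show that this estimation alone can destroy consistency. Let the step sizes be $an^{-\alpha}$ with $0<\alpha<1$, let the current mini-batch have a fixed positive weight, and let $0<\beta\le2$. If $\alpha(1+\beta)<1$, we construct a bounded stationary ergodic stream in $\mathbb R^3$, whose empirical moments have mean square error $O(n^{-\beta})$, on which the process with the true metric converges almost surely to the first eigenvector. The estimated metric is within $1/n$ of the true one at every step. Yet, along a deterministic sequence of horizons and with probability tending to one, the process that uses it spends more than half of its steps near the last eigenvector. The threshold is sharp. If $\alpha(1+\beta)>1$, then under the usual nondegeneracy assumptions the process with the estimated metric converges almost surely on every bounded stationary ergodic stream with this error rate. It also does so at equality when the data matrices commute, as they do in the example.

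**Keywords:** counterexample; online metric; stationary data; stochastic approximation; streaming gCCA; streaming PCA

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $d(x,v)$ for the sine of the angle between two nonzero vectors, and a.s. for almost surely. A sequence $(X_n)$ is *consistent* for a vector $V$ if $d(X_n,V)\to0$ in probability.

Normed principal component analysis (PCA) and generalized canonical correlation analysis (gCCA) both seek eigenvectors of $B=MC$. Here $C$ is a covariance matrix and the metric $M$ is the inverse of its diagonal or block diagonal part. On a data stream, one runs the process of Oja (1982) with a running estimate $M_n$ in place of $M$. We ask whether a very accurate estimate is as good as the true metric.

Oja and Karhunen (1985) proved a.s. convergence for independent matrices. Monnez and Skiredj (2021) and Monnez (2024) allowed an estimated metric. The latter paper treats dependent matrices through almost sure conditions on a weighted average. It verifies them for streaming PCA and gCCA with i.i.d. observations when $\sum a_n\|M_n-M\|<\infty$, $a_n$ being the step size. Kumar and Sarkar (2023) obtained sharp rates for reversible Markov chains with a known metric.

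The negative results that we know concern adversarial matrices and a known metric. The closest is due to Zheng (2026), who obtains linear regret for the steps $an^{-\alpha}$ with noncommuting matrices, each scaled according to the step at which it is used. Buzaglo, Garber, Hazan and Shamir (2026) show that a random step size restores nearly optimal regret. Matrices with a common eigenbasis are the benign case (Garber 2023).

Our example lies in this benign case. It is also stationary, so the data cannot be synchronized with the step sizes. Both obstacles are removed by the estimated metric. It breaks the commutation slightly, and it retains a trace of the position at which the stream was first read. We use this trace to store one tuning parameter for each possible starting position.

Two older ideas enter the construction. The growth of a matrix product is lowered by sending its expanding direction onto its contracting one, as in Millionshchikov (1969) and in the argument of Mañé completed by Bochi (2002). The stream is a limit of periodic sequences, in the manner of Jacobs and Keane (1969).

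Section 2 gives the example (Theorem 1). Section 3 gives the matching convergence theorem (Theorem 2) and the resulting threshold. Section 4 draws the consequences for the results of Monnez (2024). Section 5 contains the proofs.

## 2. A non-convergence theorem

### 2.1 Processes and assumptions

A *stream* is a stationary ergodic sequence of mini-batches $(Z_{n1},\dots,Z_{nm})$, $n\ge1$, of fixed size $m$, with vectors in a bounded subset of $\mathbb R^p$. Put
$$Y_n=\frac1m\sum_jZ_{nj},\qquad S_n=\frac1m\sum_jZ_{nj}Z_{nj}^T,\qquad \mu=E[Y_1],\qquad C=E[S_1]-\mu\mu^T,$$
and let $\bar Y_n,\bar S_n$ be the means of $Y_i,S_i$ over $i\le n$.

Fix a partition of the coordinates into groups; single coordinates give normed PCA. Let $Q$ and $Q_{n+1}$ be the corresponding block diagonal parts of $C$ and of $\bar S_n-\bar Y_n\bar Y_n^T$. Let $M=Q^{-1}$ and $B=MC$. We consider two estimators of $M$:

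(M1) $M_n=Q_{n+1}^{-1}$, with $M_n=I$ if $Q_{n+1}$ is singular.

(M2) $M_n=M_{n-1}-a_n(Q_{n+1}M_{n-1}-I)$, with $M_0=I$.

The recursion (M2) is that of Monnez (2024, Section 5.3). For a weight $\omega\in[0,1]$, define
$$B_n=M_n\big(\omega S_n+(1-\omega)\bar S_n-\bar Y_n\bar Y_n^T\big),\qquad X_{n+1}=\frac{(I+a_nB_n)X_n}{\|(I+a_nB_n)X_n\|}.$$
This is Monnez's process for the first eigenvector, with constant weights; his normalization changes only the length of $X_n$. The *reference process* $(X_n^\circ)$ starts from $X_1$ and uses instead
$$B_n^\circ=M\big(\omega S_n+(1-\omega)\bar S_n-\mu\mu^T\big).$$

We use the following assumptions.

(A1) $Q$ is invertible and the largest eigenvalue $\lambda_1$ of $B$ is simple. Let $V_1$ be a corresponding eigenvector.

(A2) The matrices $I+a_nB_n$ and $I+a_nB_n^\circ$ are a.s. invertible.

(A3) $a_n=an^{-\alpha}$, with $a>0$ and $0<\alpha<1$.

(A4) $X_1$ has a density and is independent of the stream.

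(A5) $E\|\bar S_n-E[S_1]\|^2+E\|\bar Y_n-\mu\|^2=O(n^{-\beta})$, where $0<\beta\le2$.

Independent mini-batches satisfy (A5) with $\beta=1$. We call a stream *commuting* if the matrices $M(S_n-\mu\mu^T)$ are a.s. diagonal in one fixed basis. We also recall Monnez's averaging process, $U_{n+1}=(1-a_n)U_n+a_nB_n$ with $U_1=0$.

### 2.2 Statements

With the true metric, commuting streams raise no difficulty.

**Proposition 1.** *For a commuting stream, under (A1)–(A4), $d(X_n^\circ,V_1)\to0$ a.s.*

**Theorem 1.** *Assume (A3). Let $0<\omega\le1$, $0<\beta\le2$ and*
$$\alpha(1+\beta)<1.$$
*Choose (M1) or (M2), and let $2^{-1/(1-\alpha)}<\theta<1$. There exist integers $N_k\to\infty$ and a commuting stream in $\mathbb R^3$, with $m=4$ and single coordinates as groups, that satisfies (A1), (A2), (A5) and has the following properties.*

*(i) $M=I$, and $B$ has eigenvalues $\lambda_1>\lambda_2>\lambda_3>0$ with orthonormal eigenvectors $V_1,V_2,V_3$. For every $n$,*
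$$\bar Y_n=\mu=0,\qquad \|M_n-M\|\le\frac1n,\qquad\|Q_{n+1}-Q\|\le\frac1n.$$
*Moreover, $E\|U_n-B\|^2=O(a_n^\beta)$.*

*(ii) For every $X_1$ satisfying (A4), $d(X_n^\circ,V_1)\to0$ a.s.*

*(iii) For every $X_1$ satisfying (A4),*
$$\max_{\theta N_k\le n\le N_k}E\big[d(X_{n+1},V_3)\big]\longrightarrow0\qquad(k\to\infty).$$

Since the means vanish, the two processes differ only by the factor $M_n$. Since $2^{-1/(1-\alpha)}<1/2$, one can take $\theta<1/2$.

## 3. Almost sure convergence and the threshold

The next theorem rests on classical arguments. Its role is to show that the range of Theorem 1 cannot be enlarged.

**Theorem 2.** *Under (A1)–(A5), with (M1) or (M2), $d(X_n,V_1)\to0$ a.s. in each of the following cases:*

*(a) $\alpha(1+\beta)>1$;*

*(b) $\alpha(1+\beta)=1$ and the stream is commuting;*

*(c) $\omega=0$.*

Theorems 1 and 2 together give:

**Corollary 1.** *Fix $a,\alpha,\beta,\omega$ and one of (M1), (M2). Under (A1)–(A5), the following are equivalent:*

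1. *$d(X_n,V_1)\to0$ a.s. for every commuting stream;*
2. *$(X_n)$ is consistent for $V_1$ for every commuting stream;*
3. *$\omega=0$ or $\alpha(1+\beta)\ge1$.*

*If $\alpha(1+\beta)\ne1$, the same equivalence holds without the word "commuting".*

## 4. Application to streaming PCA and gCCA

1) Theorem 1 is an example for both normed PCA and gCCA. By (i), the series $\sum a_n\|M_n-M\|$ and $\sum a_n\|Q_n-Q\|$ converge. Take $2/3<\alpha<1$ and $\beta<(1-\alpha)/\alpha$. Then every assumption of Corollaries 5 and 6 of Monnez (2024) holds except i.i.d. sampling. For a constant weight $\omega>0$, these corollaries therefore do not extend to stationary ergodic data, even with convergence in probability as the conclusion.

2) Assumption H2b in Theorem 1 of Monnez (2024) requires, among other things, that $U_n\to B$ a.s. When $\alpha(1+\beta)<1$, it cannot be replaced by the bound $E\|U_n-B\|^2=O(a_n^\beta)$.

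3) Averaging the iterates is not a remedy. For $\theta<1/2$, (iii) gives, with probability tending to one,
$$V_3^T\Big(\frac1{N_k}\sum_{n\le N_k}X_{n+1}X_{n+1}^T\Big)V_3>\frac12 .$$

The stream of Theorem 1 depends on the step sizes and the weight, though not on the law of $X_1$. It is ergodic but not mixing. We do not know whether a mixing example exists, or whether $(X_n)$ can converge to a wrong eigenvector along the whole sequence. The case $\alpha(1+\beta)=1$ is left open for noncommuting streams.

## 5. Proofs of theorems

### 5.1 Preliminaries and proof of Proposition 1

Put $T_n=\sum_{l\le n}a_l\sim an^{1-\alpha}/(1-\alpha)$ and $\Xi_n=\omega M(S_n-E[S_1])$. The letter $K$ denotes a constant that may change from line to line.

Under (A5), stationarity, summation by parts and Minkowski's inequality give
$$\Big(E\Big\|\sum_{i\in\mathcal I}w_i\Xi_i\Big\|^2\Big)^{1/2}\le K|\mathcal I|^{1-\beta/2}\max_{i\in\mathcal I}w_i \tag{1}$$
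for every interval of integers $\mathcal I$ and all monotone nonnegative weights $w_i$.

We shall use the Poincaré–Miranda theorem (Miranda 1940) in the following form. *Let $F:[-h,h]^s\to\mathbb R^s$ be continuous. Suppose that each component $F_t$ is positive on one of the two faces $\xi_t=\pm h$ and negative on the other. Then $F$ has a zero.*

**Proof of Proposition 1.** In the common basis, $B_n^\circ$ is diagonal with bounded entries $b_n^i$. By the ergodic theorem, their Cesàro means tend a.s. to the eigenvalues $\lambda_i$. Since $a_n$ decreases to $0$, summation by parts gives
$$\sum_{l\le n}\log|1+a_lb_l^i|=(\lambda_i+o(1))T_n.$$
The coordinate of $X_1$ along $V_1$ is a.s. nonzero, so it eventually dominates all the others. ∎

### 5.2 A family of streams

In Sections 5.2–5.4 the parameters of Theorem 1 are fixed. Let $\rho=\omega/4$ and
$$V_1=\tfrac12(1,\sqrt2,1)^T,\qquad V_2=\tfrac1{\sqrt2}(1,0,-1)^T,\qquad V_3=\tfrac12(1,-\sqrt2,1)^T.$$
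A *profile* is a sequence $(\varepsilon_j,g_j)_{j\in\mathbb Z}$ with $\varepsilon_j\in\{-1,0,1\}$ and $|g_j|\le\gamma$. The constant $\gamma\le1/8$ is fixed in Lemma 1. At step $n$, put
$$b_1=1+\rho+\frac{\varepsilon_n}2,\qquad b_2=1+2(g_n-g_{n-1}),\qquad b_3=1-\rho-\frac{\varepsilon_n}2.$$
These numbers lie in $[1/4,7/4]$. The $n$th mini-batch consists of the four vectors $\sum_i\sigma_i\sqrt{b_i}\,V_i$ with $\sigma_i=\pm1$ and $\sigma_1\sigma_2\sigma_3=1$. Then
$$Y_n=0,\qquad S_n=\sum_ib_iV_iV_i^T.$$

The diagonal of $S_n$ is $(1+g_n-g_{n-1},\,1,\,1+g_n-g_{n-1})$. Hence
$$Q_{n+1}=\operatorname{diag}(q_n,1,q_n),\qquad q_n=1+\frac{g_n-g_0}n\in\Big[\frac34,\frac54\Big].$$
Both estimators have the form $M_n=\operatorname{diag}(1+2s_n,1,1+2s_n)$, with
$$s_n=\frac{g_0-g_n}{2nq_n}\ \text{ for (M1)},\qquad s_n=(1-a_nq_n)s_{n-1}+a_n\frac{g_0-g_n}{2n},\ \ s_0=0,\ \text{ for (M2)}. \tag{2}$$

**Lemma 1.** *One can choose $\gamma$, depending only on $a$ and $\alpha$, so that for every profile and every $n$,*
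$$|s_n|\le\frac1{4n},\qquad \|(I+a_nB_n)^{\pm1}\|\le e^{6a_n}.$$

**Proof.** The first bound is immediate for (M1). For (M2) we have $|s_1|\le\gamma a$ and, for $n\ge2$,
$$n|s_n|\le|1-a_nq_n|\frac n{n-1}\,(n-1)|s_{n-1}|+\gamma a_n.$$
Since $na_n\to\infty$, the factor $|1-a_nq_n|\,n/(n-1)$ is at most $1-a_n/2$ beyond a rank depending only on $a$ and $\alpha$. Thus $n|s_n|\le K\gamma$, and we take $\gamma$ small.

Now $\frac12I\le M_n\le\frac32I$, so $\|B_n\|\le3$. The matrix $M_n^{-1/2}(I+a_nB_n)M_n^{1/2}$ is symmetric and at least $I$, so $\|(I+a_nB_n)^{-1}\|\le\sqrt3$. The identity $(I+a_nB_n)^{-1}=I-a_nB_n(I+a_nB_n)^{-1}$ completes the proof. ∎

The matrix $\omega S_n+(1-\omega)\bar S_n$ has eigenvalues $1+\delta_n,\ 1+\nu_n,\ 1-\delta_n$ on $V_1,V_2,V_3$, where
$$\delta_n=\rho+2\rho\,\varepsilon_n+\frac{1-\omega}{2n}\sum_{i=1}^n\varepsilon_i,\qquad \nu_n=2\omega(g_n-g_{n-1})+2(1-\omega)\frac{g_n-g_0}n. \tag{3}$$
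Note that $|\delta_n|\le3/4$.

We have $\operatorname{diag}(1,0,1)=V_2V_2^T+\frac12(V_1+V_3)(V_1+V_3)^T$. Therefore $I+a_nB_n$ multiplies $V_2$ by $\kappa_n=1+a_n(1+2s_n)(1+\nu_n)$, and it acts on the vectors $xV_1+yV_3$ by the matrix
$$A_n=I+a_n\begin{pmatrix}(1+s_n)(1+\delta_n)&s_n(1-\delta_n)\\ s_n(1+\delta_n)&(1+s_n)(1-\delta_n)\end{pmatrix}. \tag{4}$$
The sums $\sum a_l\nu_l$ are bounded, by summation by parts. So, uniformly in the profile and in $0\le n'<n\le N$, as $N\to\infty$,
$$\sum_{n'<l\le n}\log\det A_l=2(T_n-T_{n'})+o(T_N),\qquad \sum_{n'<l\le n}\log\kappa_l=T_n-T_{n'}+o(T_N). \tag{5}$$

For $R\ge1$, let $\mathcal K(R)=\{(x,y):x>0,\ |y|\le Rx\}$. Fix $R$, let $(x,y)\in\mathcal K(2R)$, and let $(x',y')$ be its image under $A_n$. For large $n$, the slopes $z=y/x$ and $z'=y'/x'$ satisfy $z'=r_nz+f_n$, where
$$\begin{gathered}\frac{x'}x=1+a_n(1+\delta_n)+O\Big(\frac{a_n}n\Big),\qquad \log r_n=-2a_n\delta_n+O\Big(a_n^2+\frac{a_n}n\Big),\\ f_n=(A_n)_{21}\frac x{x'}=O\Big(\frac{a_n}n\Big).\end{gathered} \tag{6}$$

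### 5.3 Modification of a periodic profile

To read a profile from the *origin* $t$ is to use the shifted profile $(\varepsilon_{t+j},g_{t+j})_j$. Let $\Pi_{t,n}=(I+a_nB_n)\cdots(I+a_1B_1)$ be the resulting product. The pair $(t,n)$ is *$\eta$-trapped* if
$$\|(I-V_3V_3^T)\Pi_{t,n}\|<\eta\|\Pi_{t,n}\|.$$
A profile is *$P$-admissible* if it has period $P$, its $\varepsilon_j$ sum to zero over a period, and $\max|g_j|<\gamma$.

Fix $\theta'$ with $2^{-1/(1-\alpha)}<\theta'<\theta$, and an integer $H>2/(\theta-\theta')$.

**Lemma 2.** *Let $(\varepsilon,g)$ be $P$-admissible and let $0<\eta<1$. For every sufficiently large multiple $N$ of $HP$, there are an $N$-admissible profile $(\varepsilon',g')$ and an integer $L=O(N^\alpha\log N)$ with the following properties. Call* clusters *the integer intervals $(iN/H,\ iN/H+L]$, $i\in\mathbb Z$.*

*(a) Outside the clusters, $\varepsilon'=\varepsilon$ and $|g'-g|\le\eta$. On each cluster, both $\varepsilon$ and $\varepsilon'$ sum to zero.*

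*(b) For each integer $n\in[\theta N,N]$, the pair $(t,n)$ is $\eta$-trapped for $(\varepsilon',g')$ for all but at most $\eta N$ origins $t$ modulo $N$.*

*Outline of the proof.* Step 1 defines the profile up to one parameter $\xi_t$ for each origin that is not too close to a cluster. Steps 2 and 3 show that the sign of one entry of the product read from $t$ is decided by $\xi_t$ at the two ends of its range. Step 4 makes all these entries vanish simultaneously. Step 5 deduces (b).

**Step 1. The new profile.** Let $v_1,\dots,v_J$ be the distinct values of $g$. Choose $h>0$ so that $3Hh$ is smaller than $\eta$, than $\gamma-\max|g|$, and than every gap between the $v_j$. Define
$$u_{ij}=v_j+3ih\quad(0\le i<H,\ 1\le j\le J),\qquad u_*=\min g-2h.$$
The *levels* $u_{ij}$ are at least $3h$ apart.

Let $\ell$ be the least multiple of $2P$ that is at least $8(a\rho)^{-1}N^\alpha\log N$, and let $L=4J\ell$. Over any $\ell/2$ consecutive times in $[\sqrt N,N]$,
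$$\prod(1-\rho a_n)\le N^{-4}. \tag{7}$$

The *type* of the cluster $(iN/H,\ iN/H+L]$ is $i$ modulo $H$. A cluster of type $i$ is made of $J$ *cycles*. Its $j$th cycle has four *phases* of length $\ell$, on which $(\varepsilon',g')$ takes successively the values
$$(1,u_{ij}),\qquad(-1,u_{ij}),\qquad(-1,u_*),\qquad(1,u_*).$$
Outside the clusters, put $\varepsilon'=\varepsilon$.

Call an origin $t$ *good* if its distance to the clusters is at least $\eta N/(4H)$. Read from a good origin, the times $1,\dots,N$ contain $H$ whole clusters, one of each type. Exactly one of them begins at a time $\tau\in(\theta'N,\ \theta'N+N/H]$. We call it the *target* of $t$; it ends before time $\theta N$. If the target has type $i$ and $g_t=v_j$, put
$$g'_t=u_{ij}+\xi_t,\qquad \xi_t\in[-h,h],$$
with $\xi$ periodic of period $N$. At the remaining sites outside the clusters, put $g'=g$. For every $\xi$, this profile is $N$-admissible and satisfies (a).

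In Steps 2 and 3 we read it from a good origin $t$. All estimates are for $N\to\infty$, uniformly in $t$ and $\xi$. Put $n_0=\lfloor\sqrt N\rfloor$ and $R=4/\eta$. A time $n\in(n_0,N]$ is *quiet* if $t+n$ lies in no cluster.

**Step 2. Quiet stretches.** *If all times in $(n',n]$ are quiet, then $A_n\cdots A_{n'+1}$ maps $\mathcal K(R)$ into $\mathcal K(2R)$. It multiplies the first coordinate of a vector of $\mathcal K(R)$ by $\exp\big((1+\rho)(T_n-T_{n'})+o(T_N)\big)$.*

At a quiet time $l$, property (a) gives $\sum_{i\le l}\varepsilon'_{t+i}=\sum_{i\le l}\varepsilon_{t+i}$, which is bounded by $P$. By (3),
$$\delta_l=\rho+2\rho\,\varepsilon_{t+l}+O(1/l).$$
Summation by parts then gives $\sum a_l(\delta_l-\rho)=o(1)$, uniformly over the subintervals of the stretch.

As long as the vector stays in $\mathcal K(2R)$, (6) gives $\log r_l\le-2a_l(\delta_l-\rho)$. Every product of consecutive $r_l$ is thus at most $1+o(1)$. Also $\sum|f_l|=O(\sum_{l>n_0}a_l/l)=o(1)$. By induction, the absolute slope stays below $R+o(1)\le2R$. The growth estimate follows from the first formula in (6).

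**Step 3. Cycles.** *Consider a cycle with level $u$ such that $|g'_t-u|\ge h$, and let $\sigma$ be the sign of $g'_t-u$. The product of the $A_n$ over the cycle maps $\mathcal K(2R)$ into $\sigma\mathcal K(1)$.*

During a cluster, $n\ge\eta N/(4H)$ and $|\sum_{i\le n}\varepsilon'_{t+i}|\le P+L=o(n)$. So $\delta_n=3\rho+o(1)$ in phases 1 and 4, and $\delta_n=-\rho+o(1)$ in phases 2 and 3.

We first claim that $\sigma s_n\ge h/(4N)$ from the middle of phase 1 to the end of phase 2. In these two phases, $\sigma(g'_t-g'_{t+n})\ge h$. For (M1), the claim follows directly from (2). For (M2), formula (2) and $q_n\le5/4$ give
$$\sigma s_n-\frac{2h}{5N}\ge(1-a_nq_n)\Big(\sigma s_{n-1}-\frac{2h}{5N}\Big).$$
The last bracket is initially $O(1/N)$ and $q_n\ge\rho$, so the claim follows from (7).

Replace the coordinate $y$ by $\sigma y$. This multiplies the off-diagonal entries of $A_n$ by $\sigma$. They are $O(a_n/N)$, and from the middle of phase 1 to the end of phase 2 they are now at least $a_nh/(16N)$.

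In phase 1, (6) gives $0<r_n\le1-\rho a_n$ and $f_n=O(a_n/N)$. The vector therefore stays in $\mathcal K(2R)$, and by (7) its final slope is at most $1$. In the second half of this phase, $f_n\ge a_nh/(32N)$. Keeping only the last of these terms, we see that the final slope is at least
$$-2RN^{-4}+\frac{ah}{32}N^{-1-\alpha}\ge N^{-2}.$$

In phase 2 all entries of $A_n$ are positive, so both coordinates remain positive, and
$$\frac{x'}{y'}\le\frac{(A_n)_{11}\,x/y+(A_n)_{12}}{(A_n)_{22}}\le(1-\rho a_n)\frac xy+O\Big(\frac{a_n}N\Big).$$
By (7), the final ratio is at most $N^2N^{-8}+O(1/N)\le1$. In the original coordinates, $\sigma(x,y)$ now lies in the cone $\{y>0,\ |x|\le y\}$.

This argument used only that $\delta_n\ge\rho-o(1)$ in the first phase and $\delta_n\le-\rho+o(1)$ in the second. Exchanging $x$ and $y$ replaces $\delta_n$ by $-\delta_n$ in (4). So the argument also applies to phases 3 and 4 with the coordinates exchanged. There the sign is $+1$, because $g'_t-u_*\ge h$. It brings $\sigma(x,y)$ into $\mathcal K(1)$.

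**Step 4. Simultaneous tuning.** For a good origin $t$, put
$$\zeta_n=A_n\cdots A_{n_0+1}(1,0)^T,$$
and let $F_t(\xi)$ be the first coordinate of $\zeta_N$. It is a continuous function of all the parameters $\xi$.

Each level occurs in exactly one cycle during the times $1,\dots,N$. The number $g'_t=u_{ij}+\xi_t$ is at distance at least $2h$ from every level other than $u_{ij}$, on a side that does not depend on $\xi$.

When $\xi_t=\pm h$, Step 3 also applies to the cycle with level $u_{ij}$. Steps 2 and 3 then show that $F_t(\xi)$ is nonzero and has sign $\pm\sigma_t$, where $\sigma_t$ depends only on $t$. This holds whatever the other parameters are. By the Poincaré–Miranda theorem, we can fix $\xi$ so that
$$F_t(\xi)=0\quad\text{for every good origin }t.$$

**Step 5. Proof of (b).** Fix $n\in[\theta N,N]$, and let $t$ be a good origin for which $n$ is quiet. This excludes at most $\eta N/2+2HL\le\eta N$ origins.

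The cycles after time $n$ are outside the target, so Step 3 applies to all of them. If $\zeta_n$ belonged to $\pm\mathcal K(R)$, Steps 2 and 3 would give $F_t\ne0$. Hence the unit vector $\hat\zeta\in\mathbb R^3$ in the direction of $\zeta_n$ satisfies
$$\|\hat\zeta\hat\zeta^T-V_3V_3^T\|\le\frac1R=\frac\eta4. \tag{8}$$

We next bound $\|\zeta_n\|$ from below. By Lemma 1, a cluster changes the logarithm of a norm by $O(\log N)$. Steps 2 and 3 apply until the target begins, so
$$\log\|\zeta_{\tau-1}\|=(1+\rho)T_\tau+o(T_N).$$

Consider a later quiet stretch, with step sizes summing to $\Delta$. Step 2, applied to $(1,0)$ and $(1,1)$, bounds the norm of its product by $e^{(1+\rho)\Delta+o(T_N)}$. By (5), the smallest singular value of this product is at least $e^{(1-\rho)\Delta+o(T_N)}$. There are at most $H+1$ stretches, so
$$\log\|\zeta_n\|\ge(1+\rho)T_\tau+(1-\rho)(T_n-T_\tau)+o(T_N)=T_n+\rho(2T_\tau-T_n)+o(T_N).$$
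Now $2T_\tau-T_n\ge\big(2(\theta')^{1-\alpha}-1+o(1)\big)T_N$, and $2(\theta')^{1-\alpha}>1$. Thus $\log\|\zeta_n\|\ge T_n+cT_N$ for a constant $c>0$.

Let $A=A_n\cdots A_{n_0+1}$. Its first column is $\zeta_n$, so the projection of $A$ orthogonally to $\zeta_n$ has norm $|\det A|/\|\zeta_n\|$. By (5), this is at most $e^{T_n+o(T_N)}$, and so is the product of the $\kappa_l$. By Lemma 1, the first $n_0$ factors change norms by at most a factor $e^{6T_{n_0}}=e^{o(T_N)}$. Consequently,
$$\|(I-\hat\zeta\hat\zeta^T)\Pi_{t,n}\|\le e^{T_n+o(T_N)},\qquad\|\Pi_{t,n}\|\ge e^{T_n+cT_N+o(T_N)}.$$
Together with (8), this shows that $(t,n)$ is $\eta$-trapped for large $N$. ∎

### 5.4 Proof of Theorem 1

**Step 1. Iteration.** Start from $(\varepsilon^0,g^0)=(0,0)$ and $N_0=1$. At stage $k$, apply Lemma 2 to $(\varepsilon^{k-1},g^{k-1})$ with a tolerance $\eta_k$. This gives an $N_k$-admissible profile $(\varepsilon^k,g^k)$, whose clusters have length $L_k$ and density $\pi_k=HL_k/N_k$. We take $N_k$ so large that
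$$(N_{k-1}+1)\pi_k\le2^{-k},\qquad L_k^\beta\pi_k\le4^{-k}. \tag{9}$$
The second inequality is possible because $L^{1+\beta}/N=O\big(N^{\alpha(1+\beta)-1}\log^{1+\beta}N\big)$. This is the only use of $\alpha(1+\beta)<1$.

Property (b) of Lemma 2 consists of finitely many strict inequalities that depend continuously on $g$. So there is $\chi_k>0$ such that each trapped pair $(t,n)$ in (b) remains $\eta_k$-trapped for any profile with $\varepsilon=\varepsilon^k$ and $|g-g^k|\le\chi_k$ on $[t,t+N_k]$. The tolerances are chosen as
$$\eta_k=2^{-k}\min(1,\chi_1,\dots,\chi_{k-1}).$$

**Step 2. The stream.** Let $(t_k)$ be Haar distributed on the inverse limit of the groups $\mathbb Z/N_k\mathbb Z$. Addition of $1$ is a measure-preserving ergodic transformation of this group. Read the $k$th profile from the origin $t_k$, and keep the notation $(\varepsilon^k,g^k)$ for the resulting random profile.

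A given site lies in a cluster of stage $k$ with probability $\pi_k$. It therefore lies a.s. in finitely many clusters, so $\varepsilon_j^k$ is eventually constant and $g_j^k$ converges. The limit $(\varepsilon_j,g_j)$ is a stationary ergodic profile with $E[\varepsilon_j]=0$. Its stream is commuting, with
$$\mu=0,\qquad M=Q=I,\qquad B=C=(1+\rho)V_1V_1^T+V_2V_2^T+(1-\rho)V_3V_3^T.$$
Thus (A1) holds. Lemma 1 and the positivity of $B_n^\circ$ give (A2), and Section 5.2 gives the displayed bounds in (i). Proposition 1 gives (ii).

**Step 3. Mean square bounds.** We have
$$n(\bar S_n-C)=\frac12\Big(\sum_{j=1}^n\varepsilon_j\Big)(V_1V_1^T-V_3V_3^T)+2(g_n-g_0)V_2V_2^T.$$
Write $\sum_{j=1}^n\varepsilon_j=\sum_k\Sigma_k$, where $\Sigma_k=\sum_{j=1}^n(\varepsilon_j^k-\varepsilon_j^{k-1})$. Whole clusters contribute zero to $\Sigma_k$. Hence $|\Sigma_k|\le4\min(n,L_k)$, and $\Sigma_k=0$ unless site $0$ or site $n$ lies in a cluster of stage $k$. By (9),
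$$(E[\Sigma_k^2])^{1/2}\le4\sqrt{2\pi_k}\;n^{1-\beta/2}L_k^{\beta/2}\le4\sqrt2\;2^{-k}n^{1-\beta/2}.$$
Summing over $k$ proves (A5).

Put $w_i=a_i\prod_{i<l\le n}(1-a_l)$. Up to an error smaller than any power of $1/n$,
$$U_{n+1}-B=\sum_{n/2<i\le n}w_i(B_i-B).$$
The matrix $B_i-B-\Xi_i$ has $L^2$ norm $O(i^{-\beta/2})$, so these differences contribute $O(n^{-\beta/2})$. For large $n$, the $w_i$ increase on $(n/2,n]$. Cut this range from the right into blocks of length $\lceil1/a_n\rceil$. On the $j$th block, $w_i=O(a_ne^{-j})$, so by (1) the $\Xi_i$ contribute $O(a_n^{\beta/2}e^{-j})$ in $L^2$. Summing over $j$ completes the proof of (i).

**Step 4. Proof of (iii).** By (9), with probability at least $1-2^{-k}$ no site of $[0,N_k]$ lies in a cluster of a stage later than $k$. On this event, $\varepsilon=\varepsilon^k$ and $|g-g^k|\le\sum_{l>k}\eta_l\le\chi_k$ on $[0,N_k]$.

Fix $n\in[\theta N_k,N_k]$, and let $\Pi_n$ be the product of the first $n$ factors. By Lemma 2(b), with probability at least $1-2^{1-k}$,
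$$\|(I-V_3V_3^T)\Pi_n\|<2^{-k}\|\Pi_n\|.$$
Let $v$ be a unit leading right singular vector of $\Pi_n$. Then $\|\Pi_nX_1\|\ge|v^TX_1|\,\|\Pi_n\|$, so on the above event
$$d(X_{n+1},V_3)\le2^{-k}\frac{\|X_1\|}{|v^TX_1|}.$$
Since $X_1$ is independent of the stream,
$$E[d(X_{n+1},V_3)]\le2^{1-k}+2^{-k/2}+\sup_{\|v\|=1}\Pr\big(|v^TX_1|\le2^{-k/2}\|X_1\|\big).$$
The right side does not depend on $n$, and it tends to zero because $X_1$ has a density. ∎

### 5.5 Proof of Theorem 2

We use a form of the classical Poincaré–Perron theorem.

**Lemma 3.** *Let $G_k=\phi_k\big(\operatorname{diag}(1,D_k)+W_k\big)$ be invertible $p\times p$ matrices, where the $\phi_k$ are scalars, $\limsup\|D_k\|<1$ and $W_k\to0$. For $x\in\mathbb R^p$, write $G_{k-1}\cdots G_1x=(x_k,y_k)\in\mathbb R\times\mathbb R^{p-1}$. There is $\kappa<1$ such that, for all $x$ outside a proper subspace and all large $k$, the slope $z_k=\|y_k\|/|x_k|$ is finite and*
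$$z_{k+1}\le\kappa z_k+K\|W_k\|.$$

**Proof.** We may take $\phi_k=1$. Fix $\kappa\in(\limsup\|D_k\|,1)$. Two facts hold from some rank $k_0$ on.

- If a nonzero vector satisfies $\|y_k\|\le|x_k|$, then $x_{k+1}=x_k(1+O(\|W_k\|))$, the stated inequality holds, and $\|y_{k+1}\|\le|x_{k+1}|$.
- If $\|y_k\|>|x_k|$, then $\|y_{k+1}\|\le\kappa\|y_k\|$.

So an orbit either satisfies the conclusion or is $O(\kappa^k)$. The initial vectors with an $O(\kappa^k)$ orbit form a subspace. This subspace misses the vector whose orbit passes through $(1,0)$ at time $k_0$. ∎

Below, the exceptional subspace depends only on the stream. By (A4), $X_1$ lies a.s. outside it.

**Step 1. Removing the estimates.** Let $c=\beta/4$. Chebyshev's inequality and (A5) give
$$\Pr\big(\|\bar S_n-E[S_1]\|+\|\bar Y_n-\mu\|>n^{-c}\big)=O(n^{-2c}).$$
This is summable along $n=\lceil j^{1/c}\rceil$. Between consecutive such integers, the bounded means change by $O(n^{-c})$. Both means, and therefore $Q_{n+1}$, converge a.s. at the rate $O(n^{-c})$.

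This gives $M_n-M=O(n^{-c})$ for (M1). For (M2), as in Monnez (2024, Section 6.4), write
$$M_n-M=(I-a_nQ_{n+1})(M_{n-1}-M)-a_n(Q_{n+1}-Q)M.$$
Eventually $\|I-a_nQ_{n+1}\|\le1-c'a_n$ for some $c'>0$. Since $na_n\to\infty$, the same rate follows. In both cases,
$$B_n=B+\Xi_n+O(n^{-c})\quad\text{a.s.} \tag{10}$$

**Step 2. Block sums.** Let $\psi(n)$ be $n^\alpha$ or $n^\alpha\log n$. Let $(n_k)$ be deterministic, with $n_{k+1}-n_k$ of the order of $\psi(n_k)$, and put $\Delta_k=T_{n_{k+1}}-T_{n_k}$. By (1), for every $\epsilon>0$,
$$\Pr\Big(\Big\|\sum_{n_k<l\le n_{k+1}}a_l\Xi_l\Big\|>\epsilon\Delta_k\Big)=O\big(\psi(n_k)^{-\beta}\big).$$
These bounds are summable in $k$ if $\sum_n\psi(n)^{-1-\beta}<\infty$. In that case,
$$\sum_{n_k<l\le n_{k+1}}a_l\Xi_l=o(\Delta_k)\quad\text{a.s.} \tag{11}$$

**Step 3. Cases (a) and (c).** Fix an integer $J$, and cut time at the first passages of $T_n$ through the multiples of $1/J$. Then (11) holds: with $\psi(n)=n^\alpha$ in case (a), and because $\Xi_n=0$ in case (c). By (10), the product of the $I+a_lB_l$ over one such interval is
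$$I+B/J+O(J^{-2})+o(1),$$
where the constant in $O(J^{-2})$ does not depend on $J$.

Let $G_k$ be the product between the first passages of $T_n$ through $k$ and $k+1$. It is within $O(1/J)+o(1)$ of $e^B$ for every $J$, so $G_k\to e^B$. In the same way, its partial products are uniformly $e^{\Delta B}+o(1)$, where $\Delta$ is the sum of the steps involved.

In an eigenbasis of $B$ with $V_1$ first, Lemma 3 shows that the slope tends to zero at the ends of the blocks. The estimate on partial products extends this to all times.

**Step 4. Case (b).** Use the common eigenbasis, with $V_1$ first. The matrices $B+\Xi_n$ are diagonal and bounded by a deterministic constant $\Gamma$. Take
$$n_1=2,\qquad n_{k+1}=n_k+\lceil\epsilon\,n_k^\alpha\log n_k\rceil,$$
with $\epsilon>0$ so small that $e^{2\Gamma\Delta_k}\le n_k^{c/8}$ for large $k$. Since $\alpha(1+\beta)=1$, the series $\sum(n^\alpha\log n)^{-1-\beta}$ converges, and (11) holds. The diagonal product of the $I+a_l(B+\Xi_l)$ over the $k$th block therefore has entries $\exp((\lambda_i+o(1))\Delta_k)$.

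Over any initial part of the block, the entries of this diagonal product lie in $[n_k^{-c/8},n_k^{c/8}]$. By (10) and telescoping, the true product differs from it by
$$O\big(n_k^{-c}\Delta_ke^{2\Gamma\Delta_k}\big)=O\big(n_k^{-7c/8}\log n_k\big).$$
Thus Lemma 3 applies to the block products, with $D_k\to0$ and $\|W_k\|=O(n_k^{-c/2})$. Since $n_{k+1}/n_k\to1$, it gives $z_k=O(n_k^{-c/2})$. The same two estimates bound the slope throughout the $k$th block by $O(n_k^{-c/4})$. Hence $d(X_n,V_1)\to0$ a.s. ∎

## References

1. Bochi, J. 2002. Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems* 22:1667–1696.
2. Buzaglo, G., D. Garber, E. Hazan and O. Shamir. 2026. Nearly optimal online PCA with linear memory. arXiv:2612.21107.
3. Garber, D. 2023. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559.
4. Jacobs, K. and M. Keane. 1969. 0-1-sequences of Toeplitz type. *Z. Wahrsch. Verw. Gebiete* 13:123–131.
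5. Kumar, S. and P. Sarkar. 2023. Streaming PCA for Markovian data. arXiv:2305.02456.
6. Millionshchikov, V.M. 1969. A proof of the attainability of the central exponents of linear systems. *Sibirsk. Mat. Zh.* 10:99–104.
7. Miranda, C. 1940. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* (2) 3:5–7.
8. Monnez, J.M. 2024. Stochastic approximation of eigenvectors and eigenvalues of the Q-symmetric expectation of a random matrix. *Comm. Statist. Theory Methods* 53 (5):1669–1683.
9. Monnez, J.M. and A. Skiredj. 2021. Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods. *J. Multivariate Anal.* 182:104694.
10. Oja, E. 1982. A simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15:267–273.
11. Oja, E. and J. Karhunen. 1985. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.* 106:69–84.
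12. Zheng, Z. 2026. Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446.
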